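# Rooted k-node-disjoint hop-constrained networks: partition inequalities, facets and minimum size

Claude

*Autonomous unpublished manuscript*

**Abstract**
Given a root, $p$ terminals and two integers $k\ge2$ and $L\ge2$, how many edges are needed to join every terminal to the root by $k$ node-disjoint paths of length at most $L$? For $k=2$, the rooted partition inequality gives the bound $\lceil (L+1)p/L\rceil$. For arbitrary $k$, we show that at least $kp/2+p/(2\rho_L)$ edges are needed, where $\rho_L$ is defined by a simple recurrence. For $k,L\ge3$, we determine the exact minimum for every sufficiently large $p$. These results come from a new class of valid inequalities for the $k$-node-disjoint hop-constrained network design problem, in which the edges at the root have a larger coefficient. For $L\ge3$, complete graphs, rooted demands and large $p$, we give a necessary and sufficient condition for the inequality whose non-root classes are the single terminals to define a facet. The condition always holds if $k=2$ or $L=3$. The inequalities whose root class contains all the non-terminal nodes can be separated in polynomial time.

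**Keywords** Hop-constrained paths · Survivable network · Rooted partition inequalities · Extremal graphs · Facets · Separation

## 1 Introduction

In many telecommunication networks, all the customers communicate with one central node. Survivability calls for several disjoint routes from each customer to that node, and quality of service requires these routes to be short. With $p$ customers and $k$ routes each, a degree count shows that at least $kp/2$ links are needed, and without a length bound this is essentially enough. In this paper, we ask how many additional links the length bound costs.

Let $G=(V,E)$ be an undirected graph and $D$ a set of pairs of nodes, called *demands*. A *solution* of the *$k$-node-disjoint hop-constrained network design problem* ($k$NDHP) is an edge set containing, for every demand, $k$ internally node-disjoint paths with at most $L$ edges. The convex hull of the incidence vectors of the solutions is denoted by $k$NDHP$(G,L)$. Given a node $s$, a partition $\pi=(V_0,\dots,V_p)$ of $V$, $p\ge1$, is *rooted* if $s\in V_0$ and each $V_i$, $i\ge1$, contains a node $t_i$ with $(s,t_i)\in D$. We write $\delta(\pi)$ for the set of edges between different classes, $U=V\setminus V_0$, and $[s,U]$ for the set of edges between $s$ and $U$.

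### 1.1 The case of two paths

In [10], Huygens et al. study the edge-disjoint version of the problem for $k=2$. They introduce the *rooted partition inequality*

$$x(\delta(\pi))\ge\left\lceil\frac{(L+1)p}{L}\right\rceil. \tag{1}$$

They also prove that the rooted problem with unit weights is NP-hard in general and polynomial on complete graphs. The polytope of the node-disjoint version for $k=2$ is investigated by Diarrassouba et al. [5].

### 1.2 Higher connectivity

In [7], Diarrassouba, Mahjoub, Mahjoub and Yaman extend several classes of inequalities from $k=2$ to arbitrary $k$. Most of the resulting right-hand sides grow with $k$. The rooted partition inequalities are an exception: they are obtained by deleting $k-2$ nodes and writing (1) in the remaining graph. For $k\ge3$, the right-hand side of (1) is no better than the degree bound, so it says nothing about the effect of the hop constraints on $k$ paths. This is the origin of our question.

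The edge-disjoint version for arbitrary $k$ is studied in [4, 6]. For rooted demands, Mahjoub et al. [11] give an extended formulation in which the nodes are classified by their distance to the root. We use the same classification, in a counting argument in the spirit of the Moore bound. We are not aware of an earlier sharp analogue of (1) for $k,L\ge3$.

### 1.3 Related extremal and partition results

The minimum number of edges of a graph with $k$ short disjoint paths between *all* pairs of nodes is studied by Murty [12] and Bollobás and Erdős [2] for $L=2$. Faudree et al. [9] give bounds and some extremal graphs for larger $L$. Without hop constraints, partition inequalities go back to the tree packing theorem of Tutte [14] and Nash-Williams [13]. Their separation is treated in [1, 3].

### 1.4 Our results

For a given $k\ge2$, let $\rho_0=0$, $\rho_1=1/k$ and

$$\rho_{h+1}=(k-1)\rho_h-\frac{k-2}{2}\,\rho_{\lfloor h/2\rfloor+1}+\frac12,\qquad h\ge1. \tag{2}$$

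Thus $\rho_2=1$, $\rho_3=(k+1)/2$ and $\rho_4=(k^2-k+2)/2$. If $k=2$, then $\rho_h=h/2$. We prove that the *weighted rooted partition inequality*

$$(\rho_L-\rho_{L-1})\,x([s,U])+2\rho_{L-1}\,x(\delta(\pi))\ \ge\ (1+k\rho_{L-1})\,p \tag{3}$$

is valid for all $k,L\ge2$ and every rooted partition, even if the paths are only edge-disjoint. Together with the cut inequalities, it implies $x(\delta(\pi))\ge\big(\frac k2+\frac1{2\rho_L}\big)p$. For $k=2$, rounding up gives (1). The constant, shown in Table 1, cannot be improved. For $k,L\ge3$ and all sufficiently large $p$, we also find the best integer right-hand side, which is not always the one obtained by rounding up.

**Table 1** Asymptotic minimum number of edges per terminal, $\frac k2+\frac1{2\rho_L}$

| | $L=2$ | $L=3$ | $L=4$ | $L=5$ | Reference |
|---|---|---|---|---|---|
| $k=2$ | 3/2 | 4/3 | 5/4 | 6/5 | [10] |
| $k=3$ | 2 | 7/4 | 13/8 | 47/30 | Sections 3 and 4 |
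| $k=4$ | 5/2 | 11/5 | 29/14 | 77/38 | Sections 3 and 4 |
| $k=5$ | 3 | 8/3 | 28/11 | 201/80 | Sections 3 and 4 |

Throughout, $k\ge2$, $L\ge2$ and $q=k-2$. For $F\subseteq E$, we write $x(F)=\sum_{e\in F}x(e)$. For $W\subseteq V$, $\delta(W)$ is the set of edges leaving $W$ and $E(W)$ is the set of edges inside $W$. "Sufficiently large" always refers to a threshold depending only on $k$ and $L$.

Section 2 associates a numerical profile with each solution. Section 3 derives the valid inequalities, and Section 4 constructs solutions for which they are tight. Facets are discussed in Section 5 and separation in Section 6. Section 7 concludes.

## 2 Level profiles

We begin with some properties of (2). Let $g_h=(1+q\rho_{h+1})/(k-1)$ for $h\ge0$. Note that $g_1=1$.

**Lemma 1** *The sequence $(\rho_h)$ is strictly increasing, and $(g_h)$ is positive and nondecreasing. Moreover, for $h\ge1$,*

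*(i)* $\rho_{h+1}-\rho_h=g_h-\frac12g_{\lfloor h/2\rfloor}$;

*(ii)* $g_{h+1}-g_h=q\big(g_h-\frac12g_{\lceil h/2\rceil}\big)$;

*(iii) if $k\ge3$, then* $\ \frac12\sum_{m=2}^{h+1}g_{\lfloor m/2\rfloor}\le g_h\le\rho_{h+2}-\rho_{h+1}$.

*Proof* By (2), $\rho_{h+1}-\rho_h=q\rho_h-\frac q2\rho_{\lfloor h/2\rfloor+1}+\frac12$. As $\lfloor h/2\rfloor+1\le h$, the first assertions follow by induction. By the definition of $g$, we also have

$$\rho_{h+1}-\rho_h=(k-1)\big(g_{h-1}-\tfrac12g_{\lfloor h/2\rfloor}\big),\qquad q(\rho_{h+1}-\rho_h)=(k-1)(g_h-g_{h-1}). \tag{4}$$

Adding these equations gives (i). Comparing them, with $h+1$ in place of $h$, gives (ii).

Let $k\ge3$. By (ii), $g_{h+1}-g_h\ge\frac12g_h\ge\frac12g_{\lfloor(h+2)/2\rfloor}$, so the first inequality of (iii) follows by induction. By (4), $\rho_{h+2}-\rho_{h+1}\ge(k-1)g_h/2\ge g_h$. □

A *profile* consists of numbers $X_0,\dots,X_{L-1}$, $\ N_0=0,N_1,\dots,N_{L-1}$ and $\beta_1,\dots,\beta_{2L-2}$ such that

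$$N_{i+1}-N_i=X_i+qN_i-\beta_{2i+1}-\beta_{2i+2},\qquad 0\le i\le L-2. \tag{5}$$

Its *slacks* are $\sigma_\lambda=\beta_\lambda$ for $1\le\lambda\le L$, and

$$\sigma_{L+j}=\beta_{L+j}-\tfrac12(X_{j-1}+qN_j),\qquad 1\le j\le L-2.$$

**Lemma 2** *Every profile satisfies*

$$N_{L-1}+\frac{X_{L-1}-X_{L-2}}k=\sum_{i=0}^{L-1}(\rho_{L-i}-\rho_{L-1-i})X_i-\sum_{\lambda=1}^{2L-2}g_{L-\lceil\lambda/2\rceil}\,\sigma_\lambda. \tag{6}$$

*Proof* Multiply (5) by $g_{L-1-i}$ and sum over $i$. The left-hand side becomes

$$N_{L-1}+\sum_{j=1}^{L-2}(g_{L-j}-g_{L-1-j})N_j.$$

On the right-hand side, $\beta_\lambda$ has coefficient $-g_{L-\lceil\lambda/2\rceil}$, which equals $-g_{\lfloor(L-j)/2\rfloor}$ if $\lambda=L+j$. Express each $\beta_\lambda$ in terms of its slack.

With $h=L-1-j$, the coefficient of $N_j$ on the right is then $q(g_h-\frac12g_{\lceil h/2\rceil})$. By Lemma 1(ii), the terms in $N_1,\dots,N_{L-2}$ cancel. For $i\le L-3$ and $h=L-1-i$, the coefficient of $X_i$ is $g_h-\frac12g_{\lfloor h/2\rfloor}=\rho_{L-i}-\rho_{L-1-i}$. The coefficient of $X_{L-2}$ is 1. Adding $(X_{L-1}-X_{L-2})/k$ to both sides gives (6). □

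We now show that every solution has a profile with nonnegative slacks.

**Lemma 3** *Let $\pi$ be a rooted partition, and let $F\subseteq E$ contain $k$ edge-disjoint $st_i$-paths of length at most $L$, for $i=1,\dots,p$. Put $X=2|F\cap\delta(\pi)|-kp$. Then there is an integer profile with nonnegative slacks such that*

$$|F\cap[s,U]|=X_0\le X_1\le\dots\le X_{L-1}\le X,\qquad 0\le p-N_{L-1}\le\frac{X_{L-1}-X_{L-2}}k. \tag{7}$$

*Proof* Start from the graph $(V,F\cap\delta(\pi))$. Shrink each $V_i$, $i\ge1$, to a node $t_i$, which we call a terminal. Shrink $V_0\setminus\{s\}$ to a node $z$, which is a new node if this set is empty. Add one edge $sz$, and let $H$ be the resulting loopless multigraph.

An edge is *useful for $t_i$* if it is the first edge of a path of $H$ from $t_i$ to $s$ of length at most $L$. By convention, no edge is useful for $z$.

Each terminal has at least $k$ useful edges. Indeed, follow one of the $k$ given paths from its last node in $V_i$ to its next node in $V_0$. If the latter is not $s$, append $zs$. This gives a walk of $H$ of length at most $L$ that does not return to $t_i$, and hence a path with the same first edge. The $k$ first edges so obtained are distinct.

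The *depth* $d(v)$ of a node is its distance from $s$ in $H$. Its *excess* is its degree in $H-sz$, decreased by $k$ if it is a terminal. The excesses are nonnegative and sum to $X$. Let $X_i$ be the total excess of the nodes of depth at most $i$, and $N_i$ the number of terminals among these nodes. The first part of (7) is then clear.

Fix a shortest path tree $B$ of $H$ rooted at $s$. It contains $sz$. The *span* of an edge $uv\notin B$ is $d(u)+d(v)+1$. Let $\beta_\lambda$ be the number of edges outside $B$ of span at most $\lambda$. Let $e_i$ be the number of edges of $H-sz$ between depths $i$ and $i+1$. In $H-sz$, the nodes of depth at most $i$ induce $N_i+\beta_{2i+1}$ edges, and their degrees sum to $X_i+kN_i$. Hence

$$e_i=X_i+qN_i-2\beta_{2i+1}. \tag{8}$$

Counting separately the edges inside and outside $B$, we also have $e_i=(N_{i+1}-N_i)+(\beta_{2i+2}-\beta_{2i+1})$. This proves (5).

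Let $j\ge1$. By the definition of the excess, we have the following property.

(∗) At most $X_j-X_{j-1}$ of the $e_j$ edges between depths $j$ and $j+1$ are not useful for their endnode of depth $j$.

Now let $1\le j\le L-2$, and let $uv$ be useful for $u$, with $d(u)=j$ and $d(v)=j+1$. Take a path from $u$ to $s$ of length at most $L$ starting with $uv$. As long as this path stays in $B$, it moves away from $s$. So it has a first edge outside $B$, traversed from $w$ to $w'$, say. We have $(d(w)-j)+1+d(w')\le L$. Thus the span of $ww'$ is at most $L+j$. It is at least $2j+2$, since $w$ or $w'$ has depth at least $j+1$.

The edge $ww'$, with its orientation, determines $uv$. Indeed, if $d(w)=j$, the two edges coincide. Otherwise, $uv$ is the edge between depths $j$ and $j+1$ on the path of $B$ from $s$ to $w$. By (∗), we obtain

$$e_j-(X_j-X_{j-1})\le2(\beta_{L+j}-\beta_{2j+1}).$$

By (8), this means that $\sigma_{L+j}\ge0$. The other slacks are trivially nonnegative.

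Finally, there are $p-N_{L-1}$ terminals of depth $L$. Their useful edges lead to nodes of depth $L-1$, and cannot be useful for those nodes. Property (∗) with $j=L-1$ gives $k(p-N_{L-1})\le X_{L-1}-X_{L-2}$. □

## 3 Valid inequalities

The validity proofs of Theorems 1 and 2 use only that the paths are edge-disjoint. Both theorems therefore hold for the edge version of the problem as well.

### 3.1 Weighted rooted partition inequalities

**Theorem 1** *For $k,L\ge2$ and every rooted partition, inequality (3) is valid for $k$NDHP$(G,L)$.*

*Proof* Let $F$ be a solution, and consider the profile given by Lemma 3. By (6), (7) and Lemma 1,

$$p\le\sum_{i=0}^{L-1}(\rho_{L-i}-\rho_{L-1-i})X_i-\sum_{\lambda=1}^{2L-2}g_{L-\lceil\lambda/2\rceil}\sigma_\lambda\le(\rho_L-\rho_{L-1})X_0+\rho_{L-1}X. \tag{9}$$

Substituting the values of $X_0$ and $X$ gives (3). □

For $L=3$, inequality (3) reads

$$(k-1)\,x([s,U])+4\,x(\delta(\pi))\ge2(k+1)p,$$

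and for $k=2$ it reads

$$x([s,U])+2(L-1)\,x(\delta(\pi))\ge2Lp.$$

### 3.2 Rooted partition inequalities for arbitrary $k$

The cut inequalities $x(\delta(V_i))\ge k$, $i\ge1$, and the nonnegativity inequalities imply $2x(\delta(\pi))-x([s,U])\ge kp$. Multiply this by $\rho_L-\rho_{L-1}$, add (3), divide by $2\rho_L$ and round up. We obtain the following extension of (1).

**Corollary 1** *For $k,L\ge2$ and every rooted partition, the inequality*

$$x(\delta(\pi))\ge f_0(p):=\left\lceil\Big(\frac k2+\frac1{2\rho_L}\Big)p\right\rceil \tag{10}$$

*is valid for $k$NDHP$(G,L)$.*

The integrality of the $\beta_\lambda$ sometimes gives more. Let $L\ge3$ and $a,b\in\mathbb Z$. The *greedy profile* of $(a,b)$ is defined by (5) and

$$X_0=a,\qquad X_i=a+b\ \ (i\ge1),\qquad\beta_\lambda=0\ \ (\lambda\le L),\qquad\beta_{L+j}=\left\lceil\frac{X_{j-1}+qN_j}2\right\rceil.$$

It is well defined, since computing $N_{i+1}$ requires only $N_0,\dots,N_i$. Let $\Phi(a,b)$ be its value $N_{L-1}$. Its slacks are zero for $\lambda\le L$ and belong to $\{0,\frac12\}$ otherwise. So (6) gives

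$$0\le\rho_La+\rho_{L-1}b-\Phi(a,b)\le\Gamma:=\frac12\sum_{m=2}^{L-1}g_{\lfloor m/2\rfloor}. \tag{11}$$

If $k\ge3$, then $\Gamma\le\rho_L-\rho_{L-1}$, by Lemma 1(iii) with $h=L-2$. Define

$$f(p)=\min\{m\in\mathbb Z:\ \Phi(2m-kp,0)\ge p\}.$$

**Theorem 2** *For $k\ge2$, $L\ge3$ and every rooted partition, the inequality*

$$x(\delta(\pi))\ge f(p) \tag{12}$$

*is valid for $k$NDHP$(G,L)$. Moreover, $f_0(p)\le f(p)\le f_0(p)+1$, and $f(p)=f_0(p)$ if $k$ is even or $L\le4$.*

*Proof* Consider the greedy profile of $(a,0)$ with $a=2m-kp$. If $k$ is even, then $a$ and $q$ are even, so all the slacks vanish. If $k$ is odd and $L\le4$, the numbers to be halved are $(k-1)a$ and, for $L=4$, $(k-1)^2a$. So the slacks vanish again. In both cases, $\Phi(a,0)=\rho_La$ and $f(p)=f_0(p)$. In the other cases, $k\ge3$, and the bounds on $f(p)$ follow from (11) and $\Gamma\le\rho_L$.

For $k=2$, validity follows from Corollary 1. Let $k\ge3$, and consider a solution with the profile given by Lemma 3. It suffices to show that $p\le\Phi(X,0)$.

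*Case 1: $X_0<X$.* By (9) and (11),

$$p\le\rho_LX-(\rho_L-\rho_{L-1})\le\rho_LX-\Gamma\le\Phi(X,0).$$

*Case 2: $X_0=X$.* By (7), all the $X_i$ equal $X$, and $p=N_{L-1}$. We mark the entries of the greedy profile of $(X,0)$ with a star. If $\beta=\beta^*$, then $p=\Phi(X,0)$. Otherwise, let $\lambda$ be the first index with $\beta_\lambda\ne\beta_\lambda^*$, and let $i=\lceil\lambda/2\rceil\le L-1$.

By (5), $N_j=N_j^*$ for $j\le i-1$. Hence $\sigma_\mu-\sigma_\mu^*=\beta_\mu-\beta_\mu^*$ for every index $\mu\le L+i-1$. This difference is an integer, and it is nonnegative because $\sigma_\mu\ge0$ and $\sigma^*_\mu\le\frac12$. As $\lambda\le2i\le L+i-1$, we get $\sigma_\lambda-\sigma_\lambda^*\ge1$. For the remaining indices $\mu=L+j$, $i\le j\le L-2$, we have $\sigma_\mu-\sigma_\mu^*\ge-\frac12$. Applying (6) to both profiles, and then Lemma 1(iii), we obtain

$$\Phi(X,0)-p\ \ge\ g_{L-i}-\frac12\sum_{m=2}^{L-i}g_{\lfloor m/2\rfloor}\ \ge\ 0.\qquad\square$$

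The value $f_0(p)+1$ does occur. Let $k=3$ and $L=9$, so that $\rho_9=415/4$. The greedy profile of $(3,0)$ has

$$(N_1,\dots,N_8)=(3,9,21,45,90,165,262,310).$$

The greedy profile of $(4,0)$ has zero slacks, so $\Phi(a+4,0)=\Phi(a,0)+415$. For $p=311+830n$, $n\ge0$, we have $2f_0(p)-3p=3+8n$ and $\Phi(3+8n,0)=p-1$. Thus $f(p)=f_0(p)+1$.

## 4 Solutions with a minimum number of edges

In this section, $L\ge3$. We realize greedy profiles by simple graphs with node-disjoint paths.

A cycle is *short* if it has at most $2L$ edges. Loops and pairs of parallel edges count as short cycles. A *port* is a place at a node where one further edge is to be attached. The next lemma is proved by the switching argument of Erdős and Sachs [8].

**Lemma 4** *Let $K$ be a graph without short cycles, and $S$ a set of ports such that, at every node, the degree plus the number of ports is at most $k$. If $|S|$ is even and sufficiently large, then $S$ can be split into pairs so that adding one edge for each pair creates no short cycle.*

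*Proof* Take a largest family of disjoint pairs that creates no short cycle, and let $K'$ be the resulting graph. Suppose that two ports remain, at nodes $u$ and $v$, possibly equal. As the degrees are bounded and $S$ is large, some port lies at a node $w$ whose distance in $K'$ from both $u$ and $v$ exceeds $2L+1$. If this port is unpaired, we can add $uw$, a contradiction. So it is paired, by an edge $ww'$. Replace $ww'$ by $uw$ and $vw'$.

No path of $K'$ of length at most $2L$ joins $\{u,v\}$ to $\{w,w'\}$. Hence a new short cycle would use both new edges and contain a path from $w$ to $w'$ in $K'-ww'$. With $ww'$, this path would form a short cycle of $K'$. So we have found a larger admissible family, a contradiction. □

We call $(a,b)\in\mathbb Z^2$ *exact* if, in its greedy profile, $X_{j-1}+qN_j$ is even for $j=1,\dots,L-1$. All the slacks then vanish, and $\Phi(a,b)=\rho_La+\rho_{L-1}b$.

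**Lemma 5** *There is a constant $C=C(k,L)\ge1$ with the following property. Let $a\ge C$, $b$ and $p$ be integers such that one of the following holds.*

*(A) $k\ge3$, $b=0$, $\ 0\le\Phi(a,0)-p\le3\rho_L$, and $kp+a$ is even.*

*(B) $k\ge2$, $(a,b)$ is exact, $C\le b\le a$, and $p=\Phi(a,b)$.*

*Then there is a simple graph on $s$ and $p$ other nodes, with $(kp+a+b)/2$ edges, in which $s$ has degree $a$ and every other node is joined to $s$ by $k$ node-disjoint paths of length at most $L$.*

*Proof* Let $r=\Phi(a,b)-p$. In both cases, $a+b+qp$ is even. We build a graph $K$ without short cycles, whose nodes have *levels* in $\{1,\dots,L-1\}$. The required graph is obtained by joining $s$ to the nodes of level 1.

*Construction.* Start with $a$ nodes of level 1 and $b$ *extra* nodes of level 2. Join the extra nodes to $b$ distinct nodes of level 1, called their *anchors*. Give $k-1$ ports to each of these $a+b$ nodes. The level of a port is that of its node.

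An *ear* of length $m$ is a new path with $m$ edges attached at two free ports. If these have levels $\alpha$ and $\alpha'$, the $i$-th internal node of the ear receives level $\min\{\alpha+i,\ \alpha'+m-i\}$ and $q$ ports. For $j=1,\dots,L-1$, *round $j$* consists of the following steps.

1. If the number of free ports of level $j$ is odd, set one aside. Pair the others by Lemma 4, and subdivide each new edge into an ear of length $L-j$. As an exception, in round $L-2$ we leave $r$ of these edges as ears of length 1. This omits $r$ nodes of level $L-1$.
2. If a port was set aside, join it by an ear of length $L-j-1$ to a free port of level $j+1$ at distance more than $2L$ from it.

The nodes created in round $j$ have levels between $j+1$ and $L-1$. Thus, after round $j$, all the ports of level at most $j$ are used, together with at most one other port.

We check that there are enough ports. If $k=2$, we are in case (B). Then $a$ and $b$ are even and large, and only rounds 1 and 2 have ports. If $k\ge3$, round 1 has $(k-1)a$ ports. Moreover, if round $j\le L-2$ starts with $n$ free ports of level $j$, its first step creates at least $\lfloor n/2\rfloor-r$ ports of level $j+1$. As $r\le3\rho_L$, all these numbers are large when $C$ is large. We shall see below that no port is set aside in the last round.

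*Number of nodes.* Let $N_i$ be the number of nodes of level at most $i$, where the $r$ omitted nodes are counted as present. Let $\beta_\lambda$, $\lambda\le2L-2$, be the number of ears of the rounds $j$ with $L+j\le\lambda$. Put $X_0=a$ and $X_i=a+b$ for $i\ge1$. For $1\le j\le L-2$, there are $X_{j-1}+qN_j$ ports of level at most $j$. Hence $\beta_{L+j}=\lceil(X_{j-1}+qN_j)/2\rceil$.

Consider an ear of round $j\le L-2$, and put $\lambda=L+j$. Its ends have levels $\alpha,\alpha'\le\lambda/2$. Its internal nodes have levels $\min\{y,\lambda-y\}$, where $y$ ranges over the integers with $\alpha<y<\lambda-\alpha'$. Therefore the number of its internal nodes of level $i+1$ equals the number of its ends of level at most $i$, minus 0, 1 or 2 according as $\lambda>2i+2$, $\lambda=2i+2$ or $\lambda<2i+2$. Summing over these ears, for $1\le i\le L-2$, we find

$$X_{i-1}+qN_i-\beta_{2i+1}-\beta_{2i+2}$$

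internal nodes of level $i+1$. Adding the $b$ extra nodes when $i=1$, we get (5). For $i=0$, (5) says that $N_1=a$.

We have thus obtained the greedy profile of $(a,b)$, and $K$ has $\Phi(a,b)-r=p$ nodes. The total number of ports is $a+b+qp$, which is even. So no port is set aside in round $L-1$. After adding $s$, the anchors have degree $k+1$ and the other nodes of $K$ have degree $k$. This gives the number of edges.

*Paths.* Give each node of $K$ a *parent*. For a node of level 1, it is $s$. For an extra node, it is its anchor. For an internal node of an ear, it is a neighbor on that ear whose level is smaller by one. Following parents from $v$ gives a path $P(v)$ to $s$, whose length is the level of $v$.

We define $k$ *canonical* walks from each node $v$ of $K$. For each edge at $v$ that belongs to an ear, follow that ear through this edge to its end $w$, and then follow $P(w)$. If $v$ is extra or has level 1, also take $P(v)$. These $k$ walks have distinct first edges. Their length is at most $L$, because the length of an ear plus the level of either end is at most $L$. None of them immediately reverses an edge, because the edge from $w$ to its parent does not belong to an ear ending at $w$.

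Delete the last node $s$ from these walks. If one of them repeated a node, or two of them shared a node other than $v$, then $K$ would contain a short cycle. Hence the canonical walks from $v$ are $k$ node-disjoint paths. □

We can now answer the question raised in the introduction.

**Theorem 3** *Let $k,L\ge3$, let $G$ be complete, and let $D=\{(s,t_1),\dots,(s,t_p)\}$ with $p$ sufficiently large. Then the minimum number of edges of a solution of the $k$NDHP is $f(p)$. The same holds for the edge-disjoint version.*

*Proof* The lower bound is (12) with $V_i=\{t_i\}$ for $i\ge1$. For the upper bound, let $a=2f(p)-kp$. Then $\Phi(a-2,0)<p\le\Phi(a,0)$. By (11), we have $a\ge p/\rho_L$ and

$$\Phi(a,0)\le\rho_La\le\Phi(a-2,0)+2\rho_L+\Gamma<p+3\rho_L.$$

So case (A) of Lemma 5 applies, and gives a solution with $(kp+a)/2=f(p)$ edges. □

In particular, for large $p$, the minimum is not reduced by using non-terminal nodes or by letting the paths share nodes.

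The case $L=2$ is elementary. For $p\ge k$, the bound $f_0(p)=\lceil(k+1)p/2\rceil$ is attained by joining $s$ to all the nodes of a $p$-node graph with minimum degree $k-1$ and $\lceil(k-1)p/2\rceil$ edges.

Theorem 3 also measures what the new inequalities add. Under its assumptions, let $V=\{s,t_1,\dots,t_p\}$, and let $\bar x(e)=k/p$ for all $e\in E$. For each demand, $\bar x$ dominates the average of the solutions formed by $k$ of the $p$ paths of length at most 2. Since supersets of solutions are solutions, $\bar x$ satisfies *every* inequality that is valid for a single demand.

For large $p$, the point $\bar x$ also satisfies the rooted partition inequalities of [7]. Indeed, after deleting $k-2$ nodes, every cut has value at least $k(p+2-k)/p\ge8/3$. So a partition into $p'+1$ classes has value at least $4(p'+1)/3\ge\lceil(L+1)p'/L\rceil$.

However, $\bar x(E)=k(p+1)/2$. For unit weights, all these inequalities together thus leave a ratio of at least $1+1/(k\rho_L)-o(1)$ between the optimum and the linear bound. This ratio is $7/6-o(1)$ for $k=L=3$. A single inequality (12) closes the gap.

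## 5 Facets of the $k$NDHP polytope

Let $L\ge3$, and let $\Lambda$ be the set of exact pairs. If the rounding is omitted from the greedy profile, all its entries become linear functions of $(a,b)$ with rational coefficients. A pair is exact if and only if the corresponding functions $X_{j-1}+qN_j$, $1\le j\le L-1$, take even integer values. Hence $\Lambda$ is a subgroup of finite index in $\mathbb Z^2$, on which $\Phi$ is linear and integer valued. We define the positive integer $M=M(k,L)$ by $\Phi(\Lambda)=M\mathbb Z$.

If $k$ is even, then $\Lambda=2\mathbb Z\times2\mathbb Z$ and $M=\gcd(2\rho_L,2\rho_{L-1})$. If $k$ is odd and $L=3$, then $(0,1)\in\Lambda$ and $\Phi(0,1)=1$. It follows that $M=1$ whenever $k=2$ or $L=3$.

**Theorem 4** *Let $k\ge2$ and $L\ge3$, let $G$ be complete, and let $D=\{(s,t_1),\dots,(s,t_p)\}$ with $p$ sufficiently large. Then inequality (3), with $V_i=\{t_i\}$ for $i=1,\dots,p$, defines a facet of $k$NDHP$(G,L)$ if and only if $M(k,L)$ divides $p$.*

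*Proof* We call a solution *tight* if it satisfies (3) with equality.

*Necessity.* If (3) defines a facet, there is a tight solution. Equality in (9) implies that the slacks of its profile vanish and that $X_1=\dots=X_{L-1}=X$. So this profile is the greedy profile of $(X_0,X-X_0)$, and $N_{L-1}=p$ by (7). The numbers $X_{j-1}+qN_j=2\beta_{L+j}$, $j\le L-2$, are even. So is $X+qp$, by the definition of $X$. Thus the pair is exact, and $p\in M\mathbb Z$.

*Sufficiency.* The pairs of $\Lambda$ with $\Phi(a,b)=p$ form a coset of the kernel of $\Phi$ on $\Lambda$. This kernel is generated by a pair $(-a_0,b_0)$ with $a_0,b_0>0$, independent of $p$. Hence the coset contains two pairs $(a,b)$ and $(a',b')$ with $C\le b<b'\le C+2b_0$. We have $a\ne a'$, and for large $p$ both pairs satisfy condition (B) of Lemma 5. Let $F$ and $F'$ be the resulting solutions on $\{s\}\cup U$. They are tight, since

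$$(\rho_L-\rho_{L-1})a+\rho_{L-1}(kp+a+b)=(1+k\rho_{L-1})p.$$

Let $cx=\gamma$ be an equation satisfied by all the tight solutions. We show that $c$ is a multiple of the coefficient vector of (3). Note that any permutation of the terminals maps tight solutions to tight solutions.

Adding an edge of $E(V_0)$ to $F$ gives a tight solution. So $c(e)=0$ for all $e\in E(V_0)$.

Let $w$ be an extra node of $F$, and $u$ its anchor. As $a$ is large, there is a node $u'$ of level 1 at distance more than $2L$ from $w$ in $K$. A canonical path that uses the edge $wu$ ends with $(w,u,s)$. If a terminal has such a path, then $u'$ lies on none of its canonical paths, so this ending can be replaced by $(w,u',s)$. Thus $(F\setminus\{wu\})\cup\{wu'\}$ is a tight solution, and $c(wu)=c(wu')$. By permuting the terminals, we see that $c$ has a constant value $\mu$ on $E(U)$.

For $y\in V_0\setminus\{s\}$, the set $(F\setminus\{wu\})\cup\{wy,ys\}$ is also a tight solution. Hence $c(wy)=\mu$. By symmetry, $c(e)=\mu$ for all $e\in\delta(\pi)\setminus[s,U]$.

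Now exchange the names of $u$ and $w$ in $F$. This replaces $su$ by $sw$, and preserves the number of edges in $E(U)$. Hence $c(su)=c(sw)$, and $c$ has a constant value $\nu$ on $[s,U]$.

Finally, let $m=|F\cap E(U)|$ and $m'=|F'\cap E(U)|$. Then $\nu(a-a')+\mu(m-m')=0$. The coefficients of (3) satisfy the same relation. As $a\ne a'$, it determines $(\nu,\mu)$ up to a scalar.

The face defined by (3) thus has dimension $|E|-1$. It is proper, since the solution $E$ is not tight. □

As in [7], further inequalities are obtained by deleting nodes. Let $Z\subseteq V\setminus\{s,t_1,\dots,t_p\}$ with $k'=k-|Z|\ge2$. A solution retains $k'$ paths for each $t_i$ in $G\setminus Z$. So inequality (3), written for $G\setminus Z$ and connectivity $k'$, is valid for $k$NDHP$(G,L)$.

**Corollary 2** *Under the assumptions of Theorem 4, this inequality, with $V_i=\{t_i\}$ for $i\ge1$, defines a facet of $k$NDHP$(G,L)$ if and only if $M(k',L)$ divides $p$.*

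*Proof* A tight solution in $G$ restricts to a tight solution in $G\setminus Z$. Necessity then follows as above.

Conversely, let $E_Z$ be the set of edges meeting $Z$. Adding $E_Z$ to a tight solution in $G\setminus Z$ gives a tight solution in $G$, with the additional paths $(t_i,y,s)$, $y\in Z$. By Theorem 4, any equation $cx=\gamma$ valid on the face has the required form outside $E_Z$.

It remains to show that $c(e)=0$ for $e\in E_Z$. Let $F$ be the solution used in the previous proof, for connectivity $k'$. It suffices to check that $(F\cup E_Z)\setminus\{e\}$ is a solution, possibly after renaming the terminals.

- If $e=sy$, replace each path $(t_i,y,s)$ by $(t_i,y,u',s)$, where $u'$ has level 1 and is at distance more than $2L$ from $t_i$ in $K$.
- If $e=t_iy$, we may suppose that $t_i$ is the anchor of an extra node $w$. No canonical path of $t_i$ starts with $t_iw$. As $K$ has no short cycle, none of them contains $w$. So $(t_i,y,s)$ can be replaced by $(t_i,w,y,s)$.
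- The other edges of $E_Z$ are not used by any of the paths. □

## 6 Separation and a directed formulation

Let $T=\{t:(s,t)\in D\}$. We consider the inequalities (3) with $V\setminus T\subseteq V_0$. They include those of Theorem 4, and they are all the inequalities (3) when $T=V\setminus\{s\}$.

Given $x\ge0$, let $\omega(e)=(\rho_L+\rho_{L-1})x(e)$ if $e$ is incident to $s$, and $\omega(e)=2\rho_{L-1}x(e)$ otherwise. Let $\kappa=1+k\rho_{L-1}$. Let $G'$ be obtained from $G$ by shrinking $V\setminus T$ to a node $v_0$, keeping parallel edges.

**Theorem 5** *Let $k,L\ge2$. The inequalities (3) with $V\setminus T\subseteq V_0$ can be separated in polynomial time. A vector $x\ge0$ satisfies all of them if and only if each $\omega(e)$ can be split into capacities for the two orientations of $e$ so that, for each $t\in T$ separately, $G'$ admits a flow of value $\kappa$ from $v_0$ to $t$.*

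*Proof* The rooted partitions under consideration correspond to the partitions $\pi$ of the nodes of $G'$ into $|\pi|\ge2$ classes. Inequality (3) reads $\omega(\delta(\pi))\ge\kappa(|\pi|-1)$. For nonnegative weights, Cunningham [3] gives a polynomial algorithm that finds a partition minimizing $\omega(\delta(\pi))/(|\pi|-1)$. This solves the separation problem.

By the fractional form of the theorem of Tutte [14] and Nash-Williams [13], all these inequalities hold if and only if $\omega$ dominates a nonnegative combination of spanning trees of $G'$ with total weight $\kappa$. Orienting the trees away from $v_0$ gives the required capacities. Conversely, given such capacities, the arcs entering each $V_i$, $i\ge1$, have total capacity at least $\kappa$. Summing over $i$ gives the inequality. □

These exponentially many inequalities can therefore be imposed by a directed flow model with $O(|T||E|)$ variables and constraints. For rooted demands, this is one way of using directed models to strengthen the formulation, a possibility raised in the conclusion of [7].

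## 7 Conclusion

We have extended the rooted partition inequalities to every connectivity and every hop limit. For $k,L\ge3$ and sufficiently many terminals, we have found their best right-hand side. This solves the rooted problem with unit weights on complete graphs in that range. The bound comes from the weighted inequalities (3), which define facets under the conditions of Theorem 4.

The results also bear on the influence of $k$, which the experiments of [7] left undecided. For fixed $L\ge3$, recurrence (2) shows that $\rho_L$ is a polynomial in $k$ of degree $L-2$. In the unit weight setting, the asymptotic relative cost $1/(k\rho_L)$ of the hop constraints therefore decreases like $k^{1-L}$.

We have not determined the minimum number of edges for small $p$, nor the complexity of separating (3) when non-terminal nodes may lie outside $V_0$. It also remains to test these inequalities in a branch-and-cut algorithm.

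## References

1. Baïou M, Barahona F, Mahjoub AR (2000) Separation of partition inequalities. Math Oper Res 25:243–254
2. Bollobás B, Erdős P (1975) An extremal problem of graphs with diameter 2. Math Mag 48:281–283
3. Cunningham WH (1985) Optimal attack and reinforcement of a network. J ACM 32:549–561
4. Diarrassouba I, Gabrel V, Mahjoub AR, Gouveia L, Pesneau P (2016) Integer programming formulations for the k-edge-connected 3-hop-constrained network design problem. Networks 67:148–169
5. Diarrassouba I, Kutucu H, Mahjoub AR (2016) Two node-disjoint hop-constrained survivable network design and polyhedra. Networks 67:316–337
6. Diarrassouba I, Mahjoub AR, Almudahka IM (2024) Optimization algorithms for the k edge-connected L-hop-constrained network design problem. Soft Comput. https://doi.org/10.1007/s00500-023-09541-7
7. Diarrassouba I, Mahjoub M, Mahjoub AR, Yaman H (2018) k-node-disjoint hop-constrained survivable networks: polyhedral analysis and branch and cut. Ann Telecommun 73:5–28
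8. Erdős P, Sachs H (1963) Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss Z Martin-Luther-Univ Halle-Wittenberg Math-Natur Reihe 12:251–257
9. Faudree RJ, Gould RJ, Powell JS (2012) Property $P_{d,m}$ and efficient design of reliable networks. Networks 60:167–178
10. Huygens D, Labbé M, Mahjoub AR, Pesneau P (2007) The two-edge connected hop-constrained network design problem: valid inequalities and branch-and-cut. Networks 49:116–133
11. Mahjoub AR, Simonetti L, Uchoa E (2013) Hop-level flow formulation for the survivable network design with hop constraints problem. Networks 61:171–179
12. Murty USR (1968) On critical graphs of diameter 2. Math Mag 41:138–140
13. Nash-Williams CStJA (1961) Edge-disjoint spanning trees of finite graphs. J London Math Soc 36:445–450
14. Tutte WT (1961) On the problem of decomposing a graph into n connected factors. J London Math Soc 36:221–230
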